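# THE UNDECIDABILITY OF WHETHER GUILLOTINE CUTS SUFFICE

Claude

*Autonomous unpublished manuscript*

A finite list of rectangles with integer sides and values is given. Each may be used any number of times, and none may be rotated. Let $G(x,y)$ be the greatest value that can be cut from an $x$ by $y$ sheet, and $F(x,y)$ the greatest value that can be cut by guillotine cuts. We show that no algorithm can decide from the list whether $F=G$ on all sheets. Indeed, no algorithm can distinguish the lists with $F=G$ from those for which $G-F$ exceeds a positive multiple of $x+y$ on arbitrarily large sheets. It is also undecidable whether $G$ has the eventual periodicity that one-dimensional knapsack functions always have.

---

A SHEET can be divided into rectangular pieces under two rules. One permits any arrangement of the pieces parallel to the sides. The other permits only guillotine cuts, each of which runs clear across the rectangle being cut. For a list of pieces of lengths $l_i$, heights $w_i$, and values $\Pi_i$, Gilmore and Gomory define in reference 6 a knapsack function for each rule, $G$ for the first and $F$ for the second. They develop the theory of $F$, remarking that in many applications it can take the place of $G$.

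Anyone who cuts a fixed list of pieces from sheets of many sizes may ask whether something is lost by this substitution. Is $F(x,y)=G(x,y)$ for all $x$ and $y$?

Two known facts suggest that a finite calculation should give the answer. First, by Theorems 5 and 6 of reference 6, a one-dimensional knapsack function is linear plus periodic beyond an explicit bound. Second, for divisions without waste the two rules eventually agree: a sheet with both sides large enough that can be tiled by given rectangles can also be tiled using guillotine cuts. This is observed in reference 13 as a consequence of the work of Barnes and Reid, references 2 and 12. It is related to the finite basis theorem of reference 5.

We prove that nevertheless no algorithm answers the question. Rows of the densest piece show that $G-F=O(x+y)$ for every list. We say that a list has a *linear gap* if, for some $c>0$, $G-F\geq c(x+y)$ on a sequence of sheets both of whose sides tend to infinity. Our main result, Theorem 8, is that no algorithm separates the lists with $F=G$ from those with a linear gap.

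The closest earlier results that we know are those of Yang in reference 14. He proves that it is undecidable whether a set of polyominoes tiles some rectangle. Using the construction of reference 11, he also shows undecidability for tilings of a periodically indented quadrant by rectangles. There the computation is held in place by notches in the tiles or in the boundary. Here pieces and sheet are plain rectangles, waste is allowed, and every pattern on every sheet must be controlled, including those in which the computation goes wrong many times. The loss due to guillotine cutting has also been studied as a worst-case ratio, for example in reference 1, but that work does not address equality for a given list.

Several of our tools are borrowed. The undecidable problem from which we start is Mihailova's, reference 9. Automata with free groups as memory, and the use of marker letters in them, appear in references 7 and 10. The counting function of Section 2 is of the kind introduced by Brooks in reference 3. The alternating sums of Section 5 are a form of the coloring argument for bricks in reference 4.

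Section 1 relates the size of $G-F$ to periodicity. In Sections 2 and 3 we convert a question about groups into a directed graph and then into a list of rectangles. Section 4 constructs good patterns when the answer to the question is yes. Sections 5 and 6 bound all patterns when it is no. The undecidability results are collected in Section 7.

Sides of pieces and sheets are positive integers. We allow nonnegative rational values, since a common factor makes them integers. Rounding coordinates down preserves a pattern, so all corners are taken at integer points. *Column* $t$ of a sheet is the part between the abscissas $t$ and $t+1$.

## 1. THE TWO FUNCTIONS ON LARGE SHEETS

IN THIS section the list is arbitrary. Let $\rho=\max \Pi_i/(l_iw_i)$. Let $\varphi$ be the one-dimensional knapsack function for sizes $w_i$ and values $\Pi_i/l_i$, and $\psi$ the one for sizes $l_i$ and values $\Pi_i/w_i$. Put

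$$\alpha(y)=\rho y-\varphi(y),\qquad \beta(x)=\rho x-\psi(x),\qquad Q(x,y)=\rho xy-x\alpha(y)-y\beta(x). \tag{1}$$

The functions $\alpha$ and $\beta$ are nonnegative, bounded, and subadditive. Spreading the value of each piece evenly over its columns shows that $G\leq x\varphi(y)$. Similarly $G\leq y\psi(x)$, so

$$G-Q\leq\min\{x\alpha(y),\ y\beta(x)\}. \tag{2}$$

Let $\Lambda$ be a common multiple of all the sides. Rows of equal pieces give $F(\Lambda,y)=G(\Lambda,y)=\Lambda\varphi(y)$. By Theorem 6 of reference 6, $\alpha$ and $\beta$ have period $\Lambda$ from some $x_0$ on. Hence, for $K=F$ or $G$ and $x\geq x_0$,

$$(K-Q)(x+\Lambda,y)-(K-Q)(x,y)=K(x+\Lambda,y)-K(x,y)-K(\Lambda,y)\geq0. \tag{3}$$

The same holds in the other argument.

As in reference 6, $(x,y)$ is a *source point* of a function $K$ if no cut divides the sheet into two parts whose $K$-values add up to $K(x,y)$.

**THEOREM 1.** *If a function $K\leq G$ has only finitely many source points, then $K-Q$ is bounded above.*

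By (2) we can choose $C\geq0$ so that $K-Q\leq C\alpha(y)\beta(x)$ at every source point. We extend this inequality to all points by induction on area. Suppose that $K(x,y)=K(x_1,y)+K(x_2,y)$ with $x_1+x_2=x$, the other direction being alike. If $y\leq C\alpha(y)$, the inequality follows from (2). Otherwise let $\varepsilon=\beta(x_1)+\beta(x_2)-\beta(x)\geq0$. Then

$$(K-Q)(x,y)\leq C\alpha(y)\bigl(\beta(x)+\varepsilon\bigr)-y\varepsilon\leq C\alpha(y)\beta(x).$$

Since $\alpha$ and $\beta$ are bounded, the theorem follows.

**THEOREM 2.** *For any list the following are equivalent:* (a) *$G-F$ is bounded;* (b) *$G-Q$ is bounded above;* (c) *$G$ has finitely many source points;* (d) *$G-Q$ is periodic in both arguments once both are sufficiently large.*

A source point of $F$ is a listed size or $(1,1)$. So $F-Q$ is bounded above by Theorem 1, and it is bounded below by (3). This makes (a) and (b) equivalent. Theorem 1 shows that (c) implies (b). So does (d), since (2) covers the sheets with one bounded side.

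Now assume (b). The increments in (3) are multiples of a fixed positive number. On each class of $(x,y)$ modulo $\Lambda$ with $x,y\geq x_0$, therefore, $G-Q$ attains a maximum and keeps it thereafter. This is (d).

If there were infinitely many source points, we could choose an infinite sequence of them in one class, with each coordinate either constant, or increasing and at least $x_0$. Pass from one term to the next by steps of size $\Lambda$. By (3) no step decreases $G-Q$, and the last step increases it because it arrives at a source point. This contradicts (b), and so (c) holds.

Property (d) is the two-dimensional form of the periodicity in reference 6. When it holds we call $G$ *eventually periodic*.

## 2. A GRAPH DERIVED FROM A SUBGROUP PROBLEM

LET $D=\{\pm1,\pm5,\pm25,\pm125\}$. Let $\Gamma$ be the free group on $\gamma_1,\gamma_5,\gamma_{25},\gamma_{125}$, and write $\gamma_{-d}=\gamma_d^{-1}$. We call $\gamma_{\pm1},\gamma_{\pm5}$ the *data letters* and denote the group they generate by $\Gamma_0$. The palindrome $\mu=\gamma_{25}\gamma_{125}\gamma_{25}$ is the *marker*.

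Mihailova's theorem states that $\Gamma_0\times\Gamma_0$ has a finitely generated subgroup $\Delta$ for which no algorithm decides whether a given element $g$ belongs to $\Delta$. See reference 9, or Chapter IV of reference 8.

Let $g$ be given, and let $g_1,g_2,\dots$ be a finite generating set of $\Delta$ closed under inversion. Replacing $\gamma_1,\gamma_5$ by their squares is injective, so we may suppose that all components of these elements have even length. After padding with $\gamma_1\gamma_{-1}$, each of $g^{-1},g_1,g_2,\dots$ is a pair of words of equal length, at least 2.

The *chain* of a pair $(a_1\cdots a_c,\ b_1\cdots b_c)$ is a directed path of $2c$ vertices bearing the letters $a_1,b_1,\dots,a_c,b_c$. The vertices bearing the $a$'s belong to a class $V_1$ and the others to a class $V_2$. Take disjoint chains for $g^{-1}$, each $g_i$, $(\mu,\mu)$, and $(\mu^{-1},\mu^{-1})$. Add edges from last vertices to first vertices as follows:

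- from the chains of $g^{-1}$ and of each $g_i$ to the chains of each $g_j$ and of $(\mu,\mu)$;
- from the chain of $(\mu,\mu)$ to those of $g^{-1}$ and of $(\mu^{-1},\mu^{-1})$;
- from the chain of $(\mu^{-1},\mu^{-1})$ to itself.

Every edge joins the two classes, and no two vertices are joined more than once. An edge from $V_1$ to $V_2$ is called *short*, and one from $V_2$ to $V_1$ *tall*. The first edge of the chain of $(\mu,\mu)$ is the *prize edge*. A directed walk spells a word $\omega_1$ on its vertices in $V_1$ and a word $\omega_2$ on its vertices in $V_2$.

For $u\in\Gamma$, count in its reduced word the factors $\gamma_{125}\gamma_{25}\gamma$ with $\gamma$ a data letter, and subtract the number of factors inverse to these. Call the result $\Psi(u)$. Then $\Psi(u^{-1})=-\Psi(u)$, and $\Psi$ vanishes on words involving at most two of the four generators. Also

$$|\Psi(uv)-\Psi(u)-\Psi(v)|\leq6. \tag{4}$$

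To see (4), write the reduced words as $u=u'z$, $v=z^{-1}v'$, and $uv=u'v'$. The contributions of $z$ and $z^{-1}$ cancel, and at most two factors of length three straddle each of the three joins.

**THEOREM 3.** *If $g\in\Delta$, there is an integer $c$ such that for every $k\geq1$ some walk of $2ck$ vertices starts in $V_1$, uses the prize edge $k$ times, and has $\omega_1=\omega_2=1$ in $\Gamma$. If $g\notin\Delta$, every walk that uses the prize edge $k$ times satisfies*

$$\Psi(\omega_1)+\Psi(\omega_2)\geq k-14,$$

*and this remains true if either or both words are read backward.*

In the first case follow the chain of $g^{-1}$, then chains of generators whose product is $g$, then the chain of $(\mu,\mu)$. Do this $k$ times, and finish with $k$ passes through the chain of $(\mu^{-1},\mu^{-1})$.

In the second case remove the part of the walk lying in the chain of $(\mu^{-1},\mu^{-1})$. This is a final part and has no data letters, so by (4) the sum changes by at most 12. What remains contains no inverse marker letters. Thus nothing is counted negatively, and no marker letter cancels.

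There are at least $k-1$ complete passes through the chain of $(\mu,\mu)$. Between two successive passes the walk spells an element of $g^{-1}\Delta$, so at least one of its two components is nontrivial. In either direction of reading that component is preceded by $\gamma_{125}\gamma_{25}$, and it contributes 1. This gives at least $k-2$ and proves the theorem.

## 3. THE LIST OF RECTANGLES

THE DENSEST piece in our list will be a square. On a sheet that squares do not fit, a guillotine pattern pays separately for a horizontal and a vertical line of inferior pieces. We arrange that a diagonal line of pieces, following a walk in the graph, can do the work of both at the same price. A small premium on the prize edge then tips the balance.

Number the vertices $1,\dots,\nu$ and put

$$T=5^{\nu+4},\qquad U=7T,\qquad H=13T,\qquad P=2U,\qquad M=500U.$$

For a vertex $v$ put $\lambda_v=2T+5^v$. For an edge $e$ with ends $u,v$ put $h_e=H-\lambda_u-\lambda_v$. Let $b(0)=0$, $b(U)=T$, and $b(r)=2T$ for all other $r$ with $0<r<P$. The pieces are as follows, where $\gamma_d$ is the letter of $v$.

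| Piece | Length | Height | Charge |
|---|---|---|---|
| square | $P$ | $P$ | $0$ |
| post, for each $0<r<P$ | $r$ | $P$ | $b(r)$ |
| strip, for each $0<s<P$ | $M$ | $s$ | $M$ |
| piece of a short edge $e$ | $U$ | $h_e$ | $2U$ |
| piece of a tall edge $e$ | $U$ | $h_e+70P$ | $2U$ |
| high piece of a vertex $v$ | $U+d$ | $\lambda_v+P$ | $2(U+d)$ |
| low piece of a vertex $v$ | $U-d$ | $\lambda_v$ | $2(U-d)$ |

The last four kinds are the *graph pieces*. Edge pieces have odd length, and vertex pieces have even length.

The *residue* $\bar w$ of a piece $(l,w)$ is the remainder of $w$ modulo $P$. The value of the piece is

$$2Mlw-Ml\bar w-\text{charge}, \tag{5}$$

except that the piece of the prize edge is worth $\eta$ more. The rational number $\eta$, $0<\eta\leq1$, will be fixed in Section 7. A unit cell of waste obeys (5) if it is given the charge $M$. Pieces and waste cells together are called *tiles*.

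From now on $r$ is the remainder of $x$ modulo $P$, and $y=YP+s$ with $0\leq s<P$. Put $\delta=1$ if $s\neq0$, and $\delta=0$ otherwise.

We first compute $Q$. Here $\rho=2M$. Call $\rho lw$ minus the value of a tile its loss. Then $\alpha(y)$ is the least total loss per unit length of tiles whose heights add up to $y$, and $\beta(x)$ is described similarly. The loss per unit length of a tile with $\bar w\neq0$ is at least $M\bar w+1$. Its loss per unit height is at least $M/(71P)\geq 2T/P$. Since $b$ is subadditive modulo $P$, the two minima are attained by squares together with at most one strip or post. Thus

$$\alpha(y)=Ms+\delta,\qquad \beta(x)=b(r)/P.$$

The *test rows* of the sheet are the $Y$ unit rows whose tops are at heights $P,2P,\dots,YP$. A tile of height $w$ meets either $\lfloor w/P\rfloor$ test rows or one more. In the second case we say that it *carries*. A tile of residue zero never carries. Counting test rows shows that in a column with $q$ carrying tiles

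$$\text{the residues add up to } s+qP. \tag{6}$$

Let $W$ be the total length of the carrying tiles of a pattern, and $k$ its number of prize pieces. Define its *excess* by

$$E=MPW+(\text{sum of all charges})-\delta x-b(r)Y.$$

By (5) and (6) the value of the pattern is

$$Q(x,y)+b(r)s/P+\eta k-E. \tag{7}$$

The second term lies between $0$ and $2T$. Everything therefore depends on comparing $\eta k$ with $E$.

## 4. PATTERNS THAT IMPROVE ON GUILLOTINE CUTTING

A WALK whose two words are trivial can be laid out with bounded excess. The unreduced letters of the two words are stored as rows of squares along the top and bottom of the sheet.

**THEOREM 4.** *If $g\in\Delta$, then for some $c'>0$ we have $G-Q\geq c'(x+y)$ on a sequence of sheets both of whose sides tend to infinity.*

Take a walk $v_1,\dots,v_{2N}$ from Theorem 3, with $N=ck$, and let

$$x=(2N+1)U,\qquad y=H+70(N+1)P.$$

Give $v_j$ a rectangular *band* between the abscissas $(j-1)U$ and $(j+1)U$. The band of $v=v_{2i}$ stands on the bottom of the sheet and has height $\lambda_v+70iP$. The band of $v=v_{2i-1}$ hangs from the top and has height $\lambda_v+70(N-i+1)P$.

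The space between the bands of two consecutive vertices has length $U$. Its height is $h_e$ if the edge $e$ joining them is short, and $h_e+70P$ if it is tall. Put the piece of $e$ there. Outside the bands there remain two rectangles of bounded size, at the ends of the sheet, and we leave these as waste.

Consider the band of $v=v_{2i}$. Let $\ell$ be the larger of the reduced lengths of the products of the first $i-1$ and the first $i$ letters of $\omega_2$. Then $1\leq\ell\leq i$. Place the two pieces of $v$ side by side, with their tops at height $\lambda_v+\ell P$. The high piece comes first if the $i$th letter lengthens the reduced word, and the low piece comes first if it shortens it. The part of the band above them takes $70i-\ell$ squares.

The region below all these vertex pieces consists of rows of height $P$. A row begins when a letter is added to the reduced word and ends when that letter is cancelled. If $\gamma_d$ is added by $v_{2i}$, its row begins at $2iU+d$. If it is cancelled by $v_{2i'}$, whose letter is $\gamma_{-d}$, the row ends at $2i'U+d$. Every letter is eventually cancelled. So every row has length a multiple of $P$ and can be filled with squares.

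The upper bands are filled in the same way, upside down, using $\omega_1$. There $\ell\leq N-i+1$, because the whole word is trivial.

Except in the first and last $U$ columns, no tile carries and the charges amount to 6 per column. Since $r=U$, $\delta=1$, and $70T=10U$,

$$E=5(2N+1)U-10U(N+1)+O(1)=O(1).$$

By (7), $G-Q\geq\eta k-O(1)$. Both $x$ and $y$ grow linearly with $k$, and the theorem is proved.

## 5. A LOWER BOUND FOR THE EXCESS

WE NOW take an arbitrary pattern on an arbitrary sheet. Our aim is to show that its excess pays for its departures from the arrangement just described.

Call a strip *wrong* if its height is not $s$. Wrong strips, waste cells, and carrying tiles are *irregular*. Let $J$ be $W$ plus the number of wrong strips and waste cells, so that there are at most $J$ irregular tiles. The vertical lines through their ends divide the sheet into at most $2J+1$ *zones*. An irregular tile that meets a zone spans it.

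Consider a zone without carrying tiles. By (6), each of its columns is of one of two kinds. Either it holds a strip of height $s$ and no other tile of nonzero residue, or the residues of its graph pieces have a sum $s'<P$ that depends only on the zone.

Vertex residues are within $T/625$ of $2T$, and edge residues are within $2T/625$ of $9T$. Such a column therefore holds at most six graph pieces and at most one edge piece. It holds an edge piece exactly when the integer nearest to $s'/T$ is odd, and in that case it holds at most two vertex pieces.

Suppose that this case occurs. If column $t$ holds the piece of the edge $e$ and $n_v(t)$ pieces of the vertex $v$, put

$$X_v=\begin{cases}n_v(t)-1&\text{if $v$ is an end of $e$,}\\ n_v(t)&\text{otherwise.}\end{cases}$$

The number $s'$ exceeds the nearest multiple of $T$ by $\sum X_v5^v$, and $-1\leq X_v\leq2$. Hence the $X_v$ depend only on the zone. If they all vanish we call the zone *active*. In an active zone each column holds either a strip of height $s$, or an edge piece together with one piece of each of its ends.

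The *sign* of a tile is the sum of $(-1)^t$ over its columns. It is zero for even length and $\pm1$ for odd length. An edge piece is *good* if it lies wholly in an active zone and is either tall with sign $+1$ or short with sign $-1$. Let $m$ be the number of good pieces.

To a column with $j$ graph pieces assign the *rent* $\max\{2j-1,0\}$. Let $R$ be the total rent, and $R'$ the rent of the columns without a good piece. Then

$$R=5Um+R'. \tag{8}$$

Finally, let $Z$ be the number of posts whose length is not $U$.

**THEOREM 5.** *If $r\neq U$, then $E\geq k$. If $r=U$, then $E\geq R'+Z+J-100U$.*

We begin with the columns. Spread $MPW$, and the charges of all tiles other than posts, evenly over the columns of the tiles concerned. Suppose that a column has $j$ graph pieces, $i$ wrong strips, $i_0$ other strips, $z$ waste cells, and $q$ carrying tiles. It receives

$$2j+i+i_0+Mz+MPq\ \geq\ \delta+\max\{2j-1,0\}+i/2+M(z+q)/2.$$

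The inequality is evident unless $j=i_0=z=q=0$ and $i\leq1$. In that case (6) excludes $i=1$, and $i=0$ gives $\delta=0$. Adding over the columns, and writing $B$ for the total charge of the posts, we obtain

$$E\geq R+B+MJ/2-b(r)Y. \tag{9}$$

Note also that $R$ is at least the total length of the graph pieces, and each of these is at least $6T$ long.

If $r=0$, (9) gives $E\geq R\geq k$. If $r$ is neither $0$ nor $U$, every test row meets a tile whose length is not a multiple of $U$. Such a tile is one of the $Z$ posts, a vertex piece, or a waste cell. Counting the test rows that these meet gives $Y\leq Z+R/(6T)+J$. So $2TY\leq B+R/3+2TJ$, and (9) gives $E\geq2R/3\geq k$.

There remains $r=U$. Let $a(t)$ be the number of tall edge pieces in column $t$, and let $\Phi=\sum(-1)^ta(t)$ be the sum of the signs of all tall edge pieces. We claim that

$$\Phi\leq m/2+23J+10. \tag{10}$$

Edge residues exceed $P/2$. By (6), a column with $q\geq1$ carrying tiles therefore has $a(t)\leq2q+1\leq3q$. These columns contribute at most $3J$ to $\Phi$.

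Now take a zone that has edge pieces and no carrying tiles. Let $\chi(t)$ be 1 if column $t$ holds an edge piece and 0 if it holds a strip of height $s$. Strips have even length, and at most two of height $s$ are cut by the ends of the zone. Hence $|\sum(-1)^t\chi(t)|\leq3$ over the zone.

If the zone is active, write $a=\frac12(2a-\chi)+\frac12\chi$. In the alternating sum of $2a-\chi$, a good piece contributes $1$ and any other edge piece wholly in the zone contributes $-1$. At most two edge pieces are cut by the ends of the zone. So the zone contributes to $\Phi$ at most half its number of good pieces, plus $5/2$.

If the zone is not active, then some $X_v$ is negative, because $\sum X_v\leq0$. This $v$ is an end of every edge that occurs in the zone. Summing over the vertices $u$ joined to $v$ by a tall edge, we have

$$a(t)=\sum_u n_u(t)-\chi(t)\sum_uX_u .$$

Vertex pieces have even length, and at most four are cut by the ends of the zone. Also $|\sum_uX_u|\leq2$. So this zone contributes at most $4+2\cdot3=10$. Adding over at most $2J+1$ zones proves (10).

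Since $x$ is odd, the signs of the tiles in each test row add up to 1. We add over the test rows. A tall edge piece is counted 70 times and a post once, with one further count for any tile that carries. There are $B/T-Z$ posts, so

$$Y\leq70\Phi+B/T-Z+J.$$

Multiplying by $T$ and using (8) and (10),

$$TY\leq R-R'+B-TZ+(230U+T)J+100U.$$

As $M/2=250U$, substitution in (9) completes the proof of Theorem 5.

## 6. COUNTING THE PRIZE PIECES

THEOREM 5 leaves open the possibility that a pattern collects many prizes while making few departures from the intended arrangement. We exclude this by reading a word in each column and following the value of $\Psi$ across the sheet.

**THEOREM 6.** *An integer $C\geq1$ can be computed from the graph such that, if $g\notin\Delta$, every pattern satisfies $k\leq C(R'+Z+J+1)$.*

Write $S=R'+Z+J+1$. All constants implied by $O$ in this section can be computed from $P$.

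Squares and posts of length $U$ will be called *fillers*. Fix a class $p$ modulo $U$. A filler whose ends are congruent to $p+d$ modulo $U$, with $d\in D$, is given the letter $\gamma_d$. Other tiles have no letter. The *word* of a column is its sequence of letters, read upward. In the first column, and again in the last, the word is a power of a single letter. So the total change of $\Psi$ across the sheet is zero.

Consider the vertical line at an integer abscissa inside the sheet. The tiles that cross it leave certain maximal intervals of the line free. We call these *openings*. Each opening is filled on the left by tiles that end at the line, and on the right by tiles that begin there. All fillers among these have the same letter, or all have none.

An opening containing only fillers has equally many on its two sides and leaves the word unchanged. Any other opening changes one power of a letter into another, and by (4) it changes $\Psi$ by $O(1)$.

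*The disturbed abscissas.* Mark the following abscissas:

- the two ends of the sheet;
- the ends of the irregular tiles and of the $Z$ posts;
- both sides of every column that holds a carrying tile;
- both sides of every column that holds a graph piece but no good piece.

There are $O(S)$ marks. Call an integer abscissa *disturbed* if it is within $10U$ of a mark.

By (6), a column with $q$ carrying tiles holds fewer than $(q+1)P$ tiles of nonzero residue. Hence only $O(S)$ tiles other than fillers begin or end at disturbed abscissas. These abscissas therefore change $\Psi$ by $O(S)$ in all, and $O(S)$ prize pieces begin at them.

The other integer abscissas form $O(S)$ maximal intervals, which we call *quiet*. Let $I$ be one of them. All columns within $10U$ of $I$ lie in one zone, which has no carrying tiles.

Suppose first that no graph piece begins or ends in $I$. Apart from fillers, the only change possible is that one strip of height $s$ ends and another begins. They lie in the same opening, the only one whose height is not a multiple of $P$. The number of fillers in it is unchanged, so the word is constant across $I$.

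*The walk in a quiet interval.* Suppose now that some graph piece begins or ends in $I$. Then the zone is active. Call the $U$ columns of a good piece a *slot*, and consider a slot within $5U$ of $I$.

Each of its two vertices must also occur in a column adjacent to the slot. Otherwise pieces of even length would exactly cover an odd number of columns. An adjacent strip of height $s$ shares no vertex with the slot. An adjacent slot holds a good piece of the opposite sign, hence of a different edge, and so shares at most one vertex. It follows that there is a slot on each side, and that one vertex is shared with the left neighbor and the other with the right.

The slots therefore cover everything within $5U$ of $I$, and each vertex occupies exactly two consecutive slots. Since tall and short edges alternate, they form a directed walk, running either to the right or to the left. The length $2U$ occupied by a vertex is made up of lengths $U+d$ and $U-d$, necessarily one of each. Call the abscissa between these two pieces a *split*, and the abscissa between two slots a *junction*. The common class of the junctions modulo $U$ is the *phase* of $I$.

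At a split, the piece that ends and the piece that begins lie in one opening, the only one whose height is not a multiple of $P$. The number of fillers in it rises by one if the high piece comes first, and falls by one otherwise.

At a junction an edge piece and a piece of a vertex $u$ end, an edge piece and a piece of a vertex $u'\neq u$ begin, and a piece of a vertex $v$ crosses. The four pieces that end or begin lie in one opening. For if the two ending pieces were in different openings, one of these would have height $\lambda_u$ modulo $P$, and each would need one of the beginning pieces. But neither beginning piece has residue $\lambda_u$. So the ending pieces share an opening, of height $H-\lambda_v\not\equiv0$ modulo $P$. Every other opening has height divisible by $P$, which puts both beginning pieces in this one too.

We may thus follow three *tracks* through $I$: the edge pieces, the pieces of $V_1$, and the pieces of $V_2$. On each track a piece is succeeded within its own opening. At a split or junction, therefore, no track passes a tile that crosses the line there.

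*Intervals of phase $p$.* Here all lettered fillers cross the junctions. At every abscissa at least one vertex track has a crossing piece, so the two vertex tracks keep their order. Call them lower and upper.

At one end of each slot the edge piece shares an opening with the lower track while the upper track crosses. At the other end the reverse is true. So the edge track lies between the other two. Write the word of a column as $zz'$, where $z$ is the part below the edge piece. Neither part changes at a junction.

No lettered filler lies between the lower track and the edge track. This is true on both sides of a junction at which the lower vertex changes, since the two tracks share an opening there. Between two successive such junctions the letters between the tracks can change only at the single split of the lower track. So the assertion holds both before and after that split.

Let the lower vertex bear $\gamma_d$. If its high piece comes first, the split is congruent to $p+d$ modulo $U$, and a letter $\gamma_d$ is added at the end of $z$. If its low piece comes first, the split is congruent to $p-d$, and a letter $\gamma_{-d}$ is removed from the end of $z$. In either case $z$ becomes $z\gamma_d$ in $\Gamma$. In the same way a split of an upper vertex bearing $\gamma_d$ changes $z'$ to $\gamma_dz'$.

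Across $I$, then, $zz'$ becomes $z\omega\omega'z'$. Here $\omega$ and $\omega'$ are the two words, each read forward or backward, of the walk formed by the vertices whose splits lie in $I$. If $k_I$ prize pieces begin in $I$, this walk uses the prize edge at least $k_I-3$ times. By (4) and Theorem 3, $\Psi$ increases by at least $k_I-O(1)$.

*Intervals of phase $p'\neq p$.* A filler with the letter $\gamma_d$ can begin or end at a split or junction only if

$$d-d'\equiv p'-p\pmod U\qquad\text{for some } d'\in D\cup\{0\}.$$

Since $U>500$, this congruence determines the nonzero integer $d-d'$. That integer has a unique expansion in powers of 5 with digits from $-2$ to $2$. At most two digits are nonzero, and one of them is in the place $|d|$. So the fillers in question involve at most two of the four generators.

The fillers bearing the other generators cross every split and junction. Their letters persist in the word, in order, and no track passes them. The word therefore changes only in at most three factors, one about each track, and both before and after the change these factors involve at most two generators. As $\Psi$ vanishes on such factors, (4) shows that it changes by $O(1)$ across $I$.

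Adding all the changes, we find

$$0\ \geq \sum_{I\text{ of phase }p}k_I-O(S).$$

We now add over the $U$ choices of $p$ and include the prize pieces that begin at disturbed abscissas. The result is $k=O(S)$, and Theorem 6 is proved.

## 7. UNDECIDABILITY

WE COMPLETE the list of Section 3 by taking $\eta=1/C$, with $C$ from Theorem 6, and we call it $\mathcal L(g)$. It can be computed from $g$.

**THEOREM 7.** *If $g\notin\Delta$, then $G-F$ is bounded for $\mathcal L(g)$. If $g\in\Delta$, then $\mathcal L(g)$ has a linear gap.*

In the first case Theorems 5 and 6 give $\eta k-E\leq100U+1$ for every pattern. By (7), $G-Q$ is bounded above, and Theorem 2 applies. In the second case we combine Theorem 4 with the bound $F\leq Q+O(1)$ of Theorem 1.

To pass from a bounded difference to exact equality we use the idea of Theorem 2 of reference 6, that a knapsack function is generated by its source points.

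**THEOREM 8.** *There is no algorithm that accepts every list with $F=G$ and accepts no list with a linear gap, even if it is allowed to run forever on the lists that it does not accept.*

For $n$ at least as large as every side in $\mathcal L(g)$, let $\mathcal L_n(g)$ consist of all rectangles $(x,y)$ with $x,y\leq n$, each given the value $G(x,y)$. This list can be computed by exhaustive search. Its unrestricted knapsack function is again $G$, since each original piece occurs with at least its original value and each new piece can be replaced by a pattern of original ones. Let $F^{(n)}$ be its guillotine function.

If $g\notin\Delta$, then $G$ has finitely many source points, by Theorems 7 and 2. Once $n$ bounds their sides, induction on area gives $F^{(n)}=G$.

If $g\in\Delta$, apply Theorem 1 to $K=F^{(n)}$. Together with Theorem 4 it shows that every $\mathcal L_n(g)$ has a linear gap.

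An algorithm of the stated kind would therefore accept some $\mathcal L_n(g)$ exactly when $g\notin\Delta$. Run it on all these lists, interleaving the computations, and at the same time search the products of the generators of $\Delta$ for $g$. Exactly one of the two searches succeeds. This decides membership in $\Delta$, contrary to Mihailova's theorem, and Theorem 8 is proved.

Each of the following properties holds when $F=G$ and fails when there is a linear gap. For the last two this follows from Theorem 2. Each is therefore undecidable for finite lists with integer sides and values:

1. $F=G$ on all sheets.
2. $F=G$ on all sheets with both sides sufficiently large.
3. $G-F$ is bounded.
4. $G-F=o(x+y)$.
5. $G$ has finitely many source points.
6. $G$ is eventually periodic.

In particular, among the lists with $F\neq G$, the size of the smallest sheet on which the two functions differ has no computable bound.

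## 8. CONCLUSIONS

In one dimension a knapsack function is settled by a calculation whose length can be bounded in advance. For the unrestricted two-dimensional function we have found that periodicity can fail, and that no algorithm determines when it does. Nor can any algorithm determine whether guillotine cuts lose nothing or lose an amount of the largest possible order.

The construction has three limitations. It does not allow pieces to be rotated. It does not bound the number of kinds of piece. And it uses pieces of unequal value per unit area.

Unequal densities are necessary for a linear gap. If values are proportional to areas, divide all heights by their greatest common divisor, rounding the height of the sheet down. Then $\alpha(y)=0$ for large $y$, and (2) and Theorem 2 show that $G-F$ is bounded. We do not know whether the equation $F=G$ is decidable in that case, or when rotation is allowed, or for lists of bounded length.
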